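\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amsmath, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\ex{{\rm E\,}}
\def\Var{{\rm Var\,}}
\def\cP{{\cal P}}
\def\cV{{\cal V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Multivariate Uniform Deconvolution\\ of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a distribution with $k$ atoms in the unit cube can be recovered in the $d$-variate uniform deconvolution model. For $d\geq 2$ the minimax Wasserstein risk from $n$ observations is of order $\min\{(k^2/n)^{1/r},n^{-1/(3d)}\}$, uniformly in $n$ and $k$, where $r=\min(d,1+\lfloor\log_2k\rfloor)$. The atoms need not be separated. A single estimator, based on inversion formulas, attains this order for every $k$ and satisfies an oracle inequality for arbitrary distributions. For fixed $k\geq 4$ the risk is of order $\min\{1,n^{-1/r}+(\log d)/n\}$, uniformly in $n$ and $d\geq 3$.
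\end{abstract}

\section{Introduction}

In univariate {\em uniform deconvolution} one observes independent copies of $X=Y+Z$, where $Y$ has an unknown distribution function $F$ and the error $Z$ is uniform on $[0,1)$ and independent of $Y$. The observations have density $g(x)=F(x)-F(x-1)$.

Three methods are available for this problem. {\em Fourier inversion} has to be modified, because the characteristic function of $Z$ has zeros. See Hall and Meister (2007) and Belomestny and Goldenshluger (2021). {\em Nonparametric maximum likelihood} is studied by Groeneboom and Jongbloed (2003, 2025). Finally there are {\em inversion formulas}, which recover $F$ by adding up integer shifts of $g$. Van Es (2011) bases his estimators on these.

\bigskip

In the {\em multivariate} model we observe
\begin{equation}\label{model}
X_i=Y_i+Z_i,\qquad i=1,\ldots,n,
\end{equation}
where the $Y_i$ have an unknown distribution $\mu$, the $Z_i$ are uniform on $[0,1)^d$, and all these vectors are independent. We take $d\geq 2$ throughout. For $d=2$, Bene\v{s}ov\'a, Van Es and Tegelaar (2011) found four inversion formulas, one of which is
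\begin{equation}\label{source}
\Pr(Y_{11}>x_1,Y_{12}>x_2)=\sum_{i=1}^\infty\sum_{j=1}^\infty g(x_1+i,x_2+j).
\end{equation}
They differentiate these formulas to estimate a smooth density of $\mu$. They also point out a connection with {\em quadrant censoring}. If $\mu$ is concentrated on $Q=[0,1]^d$, then the vector $T_i$ of fractional parts of $X_i$ is uniform and independent of $Y_i$, and the integer parts tell us in which orthant around $T_i$ the point $Y_i$ lies. Our results therefore also hold for multivariate current status data with uniform observation points.

\bigskip

Formula (\ref{source}) does not require $\mu$ to have a density. So suppose that $\mu$ consists of $k$ point sources, each blurred into a unit cube. How well can these be recovered? Let $\cP$ be the set of distributions on $Q$, and let $\cP_k$ consist of those with at most $k$ support points. Write $|\cdot|$ for the maximum norm and $\mu(\phi)=\int\phi\,d\mu$. Since atoms may be arbitrarily close or arbitrarily light, we use the Wasserstein distance
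$$
W(\mu,\nu)=\min_{Y\sim\mu,\ Y'\sim\nu}\ex|Y-Y'|=\sup_{\phi\ \text{1-Lipschitz}}\{\mu(\phi)-\nu(\phi)\}.
$$
The minimax risk is $R_n(k,d)=\inf_{\hat\mu}\sup_{\mu\in\cP_k}\ex W(\hat\mu,\mu)$.

For smooth errors this is a well studied question about {\em finite mixtures}. Heinrich and Kahn (2018) obtained the univariate rate $n^{-1/(4k-2)}$ under differentiability and identifiability conditions. For normal errors, fixed $k\geq2$ and Euclidean distance, Doss, Wu, Yang and Zhou (2023) obtained the multivariate rate $n^{-1/(4k-2)}+(d/n)^{1/4}$. These results rest on expansions in the moments of $\mu$, which are not available for a discontinuous error density. Work on Wasserstein deconvolution with ordinary smooth errors, such as Dedecker, Fischer and Michel (2015) and Rousseau and Scricciolo (2024), excludes zeros of the characteristic function and makes no use of the number of atoms. For $d=1$ our problem resembles the estimation of a monotone step function, see Gao, Han and Zhang (2020). We know of no earlier treatment for $d\geq2$.

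\bigskip

We will show that, with constants depending on $d$ only,
\begin{equation}\label{rate}
R_n(k,d)\asymp\min\Big\{\Big(\frac{k^2}{n}\Big)^{1/r(k)},\ n^{-1/(3d)}\Big\},\qquad r(k)=\min(d,1+\lfloor\log_2k\rfloor).
\end{equation}
So the exponent changes only when the number of atoms doubles, and it stops changing at $k=2^{d-1}$. The powers of two come from a theorem of Kahle (2010), which implies that a distribution on a finite product set with fewer than $2^p$ atoms is determined by its $p$-dimensional marginals.

Section \ref{inversion} gives an integrated version of (\ref{source}). In Section \ref{pilot} we use it to improve a given guess of the support. In Section \ref{final} we iterate this step and state the main theorems, including one for arbitrarily high dimension. Section \ref{examples} contains two examples, and the proofs are collected in Section \ref{proofs}. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

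\section{Inversion formulas}\label{inversion}

Instead of differentiating (\ref{source}), we integrate it against the mixed derivative of a test function. Let $\psi(y)=\prod_{j=1}^d\psi_j(y_j)$, where each $\psi_j$ is continuous, consists of finitely many linear pieces and vanishes outside an interval of length four. With $\psi_j'$ the right derivative, define
$$
L_n(\psi)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\sum_{l=1}^\infty\psi_j'(X_{ij}-l).
$$

\begin{lem}\label{unbiased}
For every $\mu$ we have
$$
\ex L_n(\psi)=\mu(\psi)\qquad\mbox{and}\qquad\Var L_n(\psi)\leq\frac{5^d}{n}\prod_{j=1}^d\int\psi_j'(u)^2du.
$$
\end{lem}

The following pairs of distributions show what is hard to recover. For $1\leq p\leq d$ and $0<h\leq1$, let $\kappa^+$ and $\kappa^-$ be uniform on the points of $\{0,h\}^p\times\{0\}^{d-p}$ with an even and an odd number of nonzero coordinates respectively. We call them the {\em checkerboards} of order $p$ and side $h$. Each has $2^{p-1}$ atoms, $W(\kappa^+,\kappa^-)=h$, and
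$$
\kappa^+-\kappa^-=2^{1-p}(\delta_0-\delta_h)^{\otimes p}\otimes\delta_0^{\otimes(d-p)}.
$$
Hence the corresponding densities of the observations satisfy
\begin{equation}\label{checker}
|g^+-g^-|=2^{1-p}\ \mbox{ on a set of volume }(2h)^p,\qquad g^+=g^-\ \mbox{ elsewhere.}
\end{equation}

\section{Estimation with a given pilot set}\label{pilot}

For a finite nonempty set $A\subset Q$ write $D_A(\mu)=\int\dist(y,A)\,d\mu(y)$. Note that
\begin{equation}\label{lip}
|D_A(\mu)-D_A(\nu)|\leq W(\mu,\nu).
\end{equation}
We also need the quantization error $q_k$ and a penalized version of it,
$$
q_k(\mu)=\min_{\#S\leq k}D_S(\mu)=\min_{\nu\in\cP_k}W(\mu,\nu),\qquad
\rho_n(\mu)=\min_{k\geq1}\Big\{q_k(\mu)+\Big(\frac{k^2}{n}\Big)^{1/d}\Big\}.
$$

Fix a {\em pilot set} $A$, to be thought of as a guess of the support of $\mu$. We will estimate the masses of tent functions that are narrow near $A$ and wide far from $A$.

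A {\em node} $v$ consists of a level $\ell\geq0$ and a point $x_v\in Q\cap2^{-\ell}\mathbb Z^d$. Put $s_v=2^{-\ell}$ and
$$
b_v(y)=\prod_{j=1}^d\Lambda\Big(\frac{y_j-x_{vj}}{s_v}\Big),\qquad\Lambda(u)=(1-|u|)^+.
$$
On $Q$ the tents $b_v$ of one level add up to one. Let $a_v$ be a point of $A$ nearest to $x_v$, and let $K=235$. We call $v$ {\em inner} if $|x_v-a_v|\leq4s_v$, {\em outer} if $4s_v<|x_v-a_v|\leq Ks_v$, and {\em remote} otherwise. Let $M\geq0$ be the smallest integer with $2^{-M}\leq((\#A)^2/n)^{1/d}$, and let $\cV$ be the set of inner and outer nodes of level at most $M$. With $B(x,u)$ the closed ball of radius $u$ around $x$, define the weights
$$
w_v=\begin{cases}
1&\mbox{if $v$ has level zero,}\\
\diam(A\cap B(x_v,6s_v))&\mbox{if $v$ is inner and has positive level,}\\
13s_v&\mbox{if $v$ is outer.}
\end{cases}
$$

\begin{lem}\label{transport}
For all $\mu,\nu\in\cP$,
$$
W(\mu,\nu)\leq2\sum_{v\in\cV}w_v|\mu(b_v)-\nu(b_v)|+\tfrac14D_A(\mu)+20\cdot2^{-M}.
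$$
\end{lem}

By Lemma \ref{unbiased},
\begin{equation}\label{tent}
s_v\,\ex|L_n(b_v)-\mu(b_v)|\leq Cs_v^{1-d/2}n^{-1/2}.
\end{equation}
For $d\geq3$ the finest level dominates, and we simply estimate $\mu(b_v)$ by $\hat m_v=L_n(b_v)$. For $d=2$ all levels contribute equally, so this choice would lose a logarithm. We avoid this by using the positivity of $\mu$. The mass of a small square is at most the mass of a long strip through it, and the latter can be estimated more accurately.

So let $d=2$. An outer node $v\in\cV$ of level $\ell$ is called a {\em strip node} if
\begin{equation}\label{depth}
\diam\big(A\cap B(x_v,2K2^ts_v)\big)\leq s_v
\end{equation}
for some $t\in\{0,\ldots,\ell\}$. Let $t(v)$ be the largest such $t$ and put $\lambda_v=2^{t(v)}s_v\leq1$. Choose a coordinate $j$ with $|x_{vj}-a_{vj}|=|x_v-a_v|$, and let $j'$ be the other one. Define
$$
\beta_v(y)=\Lambda\Big(\frac{y_j-x_{vj}}{s_v}\Big)\Gamma\Big(\frac{y_{j'}-x_{vj'}}{\lambda_v}\Big),\qquad\Gamma(u)=\min\{1,(2-|u|)^+\}.
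$$
Then $b_v\leq\beta_v$. We take $\hat m_v=\min\{L_n(b_v)^+,L_n(\beta_v)^+\}$ for strip nodes, and $\hat m_v=L_n(b_v)$ for all other nodes.

In every dimension, the estimator $\hat\mu_{n,A}$ is now defined as a minimizer of
$$
\sum_{v\in\cV}w_v|\nu(b_v)-\hat m_v|
$$
over $\nu\in\cP$. The statistics $L_n(\psi)$ take finitely many values, so the choice of a minimizer raises no question of measurability.

\begin{thm}\label{refine}
There is a constant $C_0\geq1$, depending only on $d$, such that for all $n$, $A$ and $\mu\in\cP$,
$$
\ex W(\hat\mu_{n,A},\mu)\leq\tfrac14D_A(\mu)+C_0\Big(\frac{(\#A)^2}{n}\Big)^{1/d}+C_0\rho_n(\mu).
$$
\end{thm}

\section{The final estimator with estimated pilot sets}\label{final}

The error of the pilot set enters Theorem \ref{refine} with a small factor. This allows us to iterate on batches of doubling size, as is done in restart schemes for stochastic optimization. Take disjoint batches of $2,4,8,\ldots$ observations, as many as the sample permits, and start with $\mu^{(0)}=\delta_0$. Given $\mu^{(i-1)}$, let $A_i$ minimize
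\begin{equation}\label{choice}
\tfrac14D_A(\mu^{(i-1)})+C_0\big((\#A)^2/2^i\big)^{1/d}
\end{equation}
over the finite nonempty sets $A\subset Q$. Compute $\mu^{(i)}=\hat\mu_{2^i,A_i}$ from batch $i$. We call the last iterate $\tilde\mu_n$.

\begin{lem}\label{iterate}
For all $n$ and $\mu\in\cP$ we have $\ex W(\tilde\mu_n,\mu)\leq C\rho_n(\mu)$.
\end{lem}

If there are few atoms, it is better to apply this estimator to marginals. For $J\subset\{1,\ldots,d\}$ write $\mu_J$ for the marginal of $\mu$ on the coordinates in $J$. These coordinates of the observations again follow model (\ref{model}). Split the sample into $d$ parts of size $m=\lfloor n/d\rfloor$. From part $p$ we compute a candidate $\nu_p$ and a measure $\Phi_p$ of its lack of fit, as follows.

For $p=1$, let $\hat a$ be the coordinatewise smallest minimizer over $Q$ of
$$
N(a)=\frac1m\sum_{i=1}^m\sum_{j=1}^d1\{X_{ij}\notin[a_j,a_j+1]\},
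$$
and put $\nu_1=\delta_{\hat a}$ and $\Phi_1=N(\hat a)$. For $1<p<d$, estimate each $\mu_J$ with $\#J=p$ by the estimator of Lemma \ref{iterate}, and call the result $\tilde\mu^J$. Let $\nu_p$ minimize $\max_{\#J=p}W(\nu_J,\tilde\mu^J)$ over $\nu\in\cP_{2^p-1}$, and let $\Phi_p$ be the minimum. For $p=d$, put $\nu_d=\tilde\mu_m$ and $\Phi_d=0$.

The final estimator is $\hat\mu_n=\nu_{\hat p}$, where $\hat p$ minimizes $\Phi_p+n^{-1/p}$. For $n<d$ we put $\hat\mu_n=\delta_0$. No value of $k$ is used in this construction.

\begin{thm}\label{oracle}
For all $n$ and all $\mu\in\cP$,
$$
\ex W(\hat\mu_n,\mu)\leq C\min_{k\geq1}\Big\{q_k(\mu)+\Big(\frac{k^2}{n}\Big)^{1/r(k)}\Big\}.
$$
\end{thm}

\begin{thm}\label{minimax}
Write $\epsilon_{n,k}=\min\{(k^2/n)^{1/r(k)},n^{-1/(3d)}\}$. For all $n\geq1$ and $k\geq1$,
$$
c\,\epsilon_{n,k}\leq R_n(k,d)\leq\sup_{\mu\in\cP_k}\ex W(\hat\mu_n,\mu)\leq C\epsilon_{n,k}.
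$$
\end{thm}

Bene\v{s}ov\'a et al.\ (2011) note that their construction quickly becomes complex in higher dimensions, since it combines $2^d$ inversions. With a bounded number of atoms it suffices to invert a bounded number of coordinates at a time. The dimension then has no effect on the rate for $1+\lfloor\log_2k\rfloor\leq d\leq\exp(n^{1-1/r(k)})$.

\begin{thm}\label{high}
Let $k\geq4$. There are an absolute constant $c>0$ and a constant $C_k$, depending only on $k$, such that for all $n\geq1$ and $d\geq3$,
$$
c\min\Big\{1,\ n^{-1/r(k)}+\frac{\log d}{n}\Big\}\leq R_n(k,d)\leq C_k\min\Big\{1,\ n^{-1/r(k)}+\frac{\log d}{n}\Big\}.
$$
\end{thm}

\begin{rem}{\rm
The estimator behind Theorem \ref{high} does use $k$. For $k=2,3$ the same proof gives upper and lower bounds that differ by at most a factor of order $\sqrt{\log n}$. We have not closed this gap for unbounded $d$. For fixed $d$ it is closed by Theorem \ref{minimax}.}
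\end{rem}

\begin{rem}{\rm
The rates are the same for distributions on $[0,L]^d$, with $L$ a fixed positive integer. Indeed, add to each observation an independent vector that is uniform on $\{0,\ldots,L-1\}^d$, and divide by $L$. This gives model (\ref{model}) on $Q$, so the upper bounds are multiplied by $L$.}
\end{rem}

\begin{rem}{\rm
The constants in the construction are large and were chosen to keep the proofs short. We make no claim about performance at moderate sample sizes.}
\end{rem}

\section{Examples}\label{examples}

\begin{exam}{\rm
In the bivariate model the minimax risk is of order $1/n$ for one atom, $k/\sqrt n$ for $2\leq k\leq n^{1/3}$, and $n^{-1/6}$ for larger $k$. So any fixed number of sources can be recovered at the parametric rate, however close they are. In a fixed dimension $d\geq4$ the rate is $n^{-1/2}$ for $k=2,3$, it is $n^{-1/3}$ for $k=4,\ldots,7$, and it is $n^{-1/4}$ for $k=8,\ldots,15$. With normal errors the rate for $k=15$ is $n^{-1/58}$.}
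\end{exam}

\begin{exam}\label{curve}{\rm
Let $0<t\leq d$ and $b\geq1$. Suppose that for every $u\in(0,1]$ the support of $\mu$ can be covered by at most $bu^{-t}$ balls of radius $u$. Taking $u=n^{-1/(d+2t)}$ and $k=\lfloor bu^{-t}\rfloor$ in Theorem \ref{oracle}, and using $W\leq1$ if $k^2>n$, we get
$$
\ex W(\hat\mu_n,\mu)\leq Cb^{2/d}n^{-1/(d+2t)}.
$$
For instance, a distribution on an unknown planar curve of finite length is recovered at rate $n^{-1/4}$. In Section \ref{lower} we show that $n^{-1/(d+2t)}$ is the minimax rate for this class, once $b$ exceeds a constant depending on $d$. So $\hat\mu_n$ also adapts to the dimension of the support.}
\end{exam}

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{unbiased}}

Given $Y_1=y$, the coordinates of $X_1$ are independent and $X_{1j}$ is uniform on $[y_j,y_j+1)$. Hence the conditional expectation of $\sum_{l\geq1}\psi_j'(X_{1j}-l)$ equals $\int_{-\infty}^{y_j}\psi_j'=\psi_j(y_j)$. The sum has at most five nonzero terms. By the Cauchy--Schwarz inequality its conditional second moment is at most $5\int(\psi_j')^2$. Now multiply over $j$ and integrate over $y$.\hfill$\Box$

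\subsection{Proof of Lemma \ref{transport}}

Let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Put $z_v=a_v$ for inner nodes and $z_v=x_v$ for all other nodes, so that $|z_v-x_v|\leq4s_v$. Define $\phi_\ell=\sum\phi(z_v)b_v$, where the sum is over the nodes of level $\ell$. On $Q$ we have $|\phi-\phi_M|\leq5\cdot2^{-M}$.

The function $\phi_{\ell-1}$ is multilinear on every dyadic cube of side $2^{-\ell}$. So on $Q$ it equals $\sum\phi_{\ell-1}(x_v)b_v$, summed over the nodes of level $\ell$. By telescoping, $\phi_M=\sum c_vb_v$, summed over all nodes of level at most $M$. Here $c_v=\phi(z_v)$ at level zero, and at level $\ell\geq1$
$$
c_v=\sum_{u\text{ of level }\ell-1}b_u(x_v)\{\phi(z_v)-\phi(z_u)\}.
$$
If $b_u(x_v)>0$ then $|x_u-x_v|\leq s_v$, since this distance is a multiple of $s_v$ smaller than $2s_v$. Hence $|c_v|\leq4s_v+s_v+8s_v=13s_v$. If $v$ is inner, every such $u$ has $\dist(x_u,A)\leq5s_v$. It is therefore inner as well, and both $z_u$ and $z_v$ lie in $A\cap B(x_v,6s_v)$. This shows that $|c_v|\leq w_v$ for all $v\in\cV$.

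If $v$ is remote and $b_v(y)>0$, then $s_v<\dist(y,A)/(K-1)$. Summing a geometric series over the levels we get
$$
\sum_{v\text{ remote}}|c_v|b_v(y)\leq\frac{26}{K-1}\dist(y,A)=\frac19\dist(y,A).
$$
Integrate with respect to $\mu-\nu$ and take the supremum over $\phi$. This gives
$$
W(\mu,\nu)\leq\sum_{v\in\cV}w_v|\mu(b_v)-\nu(b_v)|+\tfrac19\{D_A(\mu)+D_A(\nu)\}+10\cdot2^{-M}.
$$
The lemma follows on inserting $D_A(\nu)\leq D_A(\mu)+W(\mu,\nu)$ and rearranging.\hfill$\Box$

\subsection{Proof of Theorem \ref{refine}}

Write $\theta=((\#A)^2/n)^{1/d}$. Since $W\leq1$ we may assume $\theta<1$, and then $\theta/2<2^{-M}\leq\theta$. By Lemma \ref{transport} and the minimizing property of $\hat\mu_{n,A}$,
$$
\ex W(\hat\mu_{n,A},\mu)\leq4\Sigma+\tfrac14D_A(\mu)+20\theta,\qquad\Sigma=\sum_{v\in\cV}w_v\ex|\hat m_v-\mu(b_v)|.
$$
Each level contains at most $(2K+1)^d\#A$ nodes of $\cV$, and $w_v\leq13s_v$. For $d\geq3$ it follows from (\ref{tent}) that
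$$
\Sigma\leq C\,\#A\,n^{-1/2}\,2^{M(d/2-1)}\leq C\theta^{d/2}\theta^{1-d/2}=C\theta,
$$
which proves the theorem in this case.

For $d=2$ we need three counting estimates. With each strip node we associate the rectangle
$$
\Pi_v=\{y:|y_j-x_{vj}|\leq2s_v,\ |y_{j'}-x_{vj'}|\leq3\lambda_v\}.
$$
It contains all points within distance $s_v$ of the support of $\beta_v$.

\begin{lem}\label{count}
For $d=2$ the following statements hold.
\begin{itemize}
\item[\rm(i)] $\sum_v s_v^{-1}\diam(A\cap B(x_v,2Ks_v))\leq C\,\#A$, where the sum is over all nodes.
\item[\rm(ii)] For each $t\geq0$ at most $C(t+1)\#A$ strip nodes have $t(v)=t$.
\item[\rm(iii)] Every point lies in $\Pi_v$ for at most $C$ strip nodes $v$.
\end{itemize}
\end{lem}

\noindent{\bf Proof}

We use the farthest point ordering of Gonzalez (1985). Number the points of $A$ as $a^1,a^2,\ldots$ in such a way that for $i\geq2$ the point $a^i$ has maximal distance $\gamma_i$ to $\{a^1,\ldots,a^{i-1}\}$. The $\gamma_i$ are nonincreasing. We claim that if $A\cap B(x,u)$ has diameter $\eta>0$, then there is an $i\geq2$ with
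\begin{equation}\label{greedy}
\eta/3<\gamma_i\leq4u\qquad\mbox{and}\qquad|a^i-x|\leq2u.
\end{equation}
Indeed, every point of $A$ is within $\eta/3$ of the initial segment $A'=\{a^1\}\cup\{a^i:\gamma_i>\eta/3\}$. Two points of $A\cap B(x,u)$ at distance $\eta$ thus give two distinct points of $A'\cap B(x,u+\eta/3)$ at distance at most $5\eta/3$. Since $\eta\leq2u$, the later of these satisfies (\ref{greedy}).

(i) Assign each node with a positive diameter $\eta$ to an index $i$ by (\ref{greedy}), with $x=x_v$ and $u=2Ks_v$. Then $\eta\leq3\gamma_i$ and $s_v\geq\gamma_i/(8K)$. At most $C$ nodes of any one level are assigned to $i$. So the nodes assigned to $i$ contribute at most $C\sum\gamma_i/s\leq C$, where the sum is over the dyadic numbers $s\geq\gamma_i/(8K)$.

(ii) Fix $t$ and a level $\ell\geq t$, and write $s=2^{-\ell}$ and $\lambda=2^ts$. Let $v$ and $v'$ be strip nodes of this level with $t(v)=t(v')=t$ and $|x_v-x_{v'}|\leq\lambda$. Then $a_v$ and $a_{v'}$ both lie in $B(x_v,2K\lambda)$. By (\ref{depth}) we have $|a_v-a_{v'}|\leq s$, and so $|x_v-x_{v'}|\leq(2K+1)s$. Hence any square of side $\lambda$ contains at most $C$ such nodes. For $\ell=t$ this bounds their total number, since $\lambda=1$.

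For $\ell>t$, the maximality of $t(v)$ shows that $A\cap B(x_v,4K\lambda)$ has diameter larger than $s$. By (\ref{greedy}) there is an $i$ with $s/3<\gamma_i\leq16K2^ts$ and $|a^i-x_v|\leq8K\lambda$. For given $i$, the first condition leaves at most $C(t+1)$ levels. The second confines $x_v$ to $C$ squares of side $\lambda$, and so leaves at most $C$ nodes per level.

(iii) Fix $y$ and a point $a\in A$ nearest to $y$. If $y\in\Pi_v$ then $|y-x_v|\leq3\lambda_v$, and so
$$
|a-x_v|\leq|a_v-y|+|y-x_v|\leq Ks_v+6\lambda_v\leq2K\lambda_v.
$$
By (\ref{depth}) this implies $|a-a_v|\leq s_v$. Since $4s_v<|x_{vj}-a_{vj}|\leq Ks_v$, we find
$$
s_v<|y_j-a_j|\leq(K+3)s_v\qquad\mbox{and}\qquad|x_v-a|\leq(K+1)s_v.
$$
For each of the two values of $j$, this leaves at most $C$ levels and at most $C$ nodes per level.\hfill$\Box$

\bigskip

We now bound $\Sigma$ for $d=2$, where $\theta=\#A/\sqrt n$. There are four nodes of level zero. Every other node of $\cV$ that is not a strip node has $w_v\leq13\diam(A\cap B(x_v,2Ks_v))$. For outer nodes this holds because (\ref{depth}) fails at $t=0$. By (\ref{tent}) and part (i), all these nodes together contribute at most $C\theta$.

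Next let $v$ be a strip node. The number $\min\{L_n(b_v)^+,\mu(\beta_v)\}$ differs from $\hat m_v$ by at most $|L_n(\beta_v)-\mu(\beta_v)|$. It is also the projection of $L_n(b_v)$ on the interval $[0,\mu(\beta_v)]$, which contains $\mu(b_v)$. Hence
$$
|\hat m_v-\mu(b_v)|\leq|L_n(\beta_v)-\mu(\beta_v)|+\min\{|L_n(b_v)-\mu(b_v)|,\ \mu(\beta_v)\}.
$$
Lemma \ref{unbiased} gives $\Var L_n(\beta_v)\leq C/(ns_v\lambda_v)$, so that
\begin{equation}\label{strip}
w_v\ex|\hat m_v-\mu(b_v)|\leq C2^{-t(v)/2}n^{-1/2}+C\min\{n^{-1/2},\ s_v\mu(\beta_v)\}.
\end{equation}
By part (ii) the first terms add up to at most $C\theta$.

For the second terms, let $S\subset Q$ be any nonempty set of at most $k$ points. By part (iii), $\Pi_v$ meets $S$ for at most $Ck$ nodes, and these contribute at most $Ck/\sqrt n$. For the other nodes we have $\dist(y,S)\geq s_v$ on the support of $\beta_v$, and therefore
$$
s_v\mu(\beta_v)\leq\int_{\Pi_v}\dist(y,S)\,d\mu(y).
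$$
By part (iii) again these add up to at most $CD_S(\mu)$. Minimizing over $S$ and $k$ we get $\Sigma\leq C\theta+C\rho_n(\mu)$.\hfill$\Box$

\subsection{Proof of Lemma \ref{iterate}}

Write $e_i=\ex W(\mu^{(i)},\mu)$. Since $A_i$ minimizes (\ref{choice}), two applications of (\ref{lip}) give
$$
\tfrac14D_{A_i}(\mu)+C_0\big((\#A_i)^2/2^i\big)^{1/d}\leq\tfrac12W(\mu^{(i-1)},\mu)+C_0\rho_{2^i}(\mu).
$$
Apply Theorem \ref{refine} conditionally on the earlier batches. This yields
$$
e_i\leq\tfrac12e_{i-1}+2C_0\rho_{2^i}(\mu).
$$
We have $e_0\leq1\leq\rho_1(\mu)$, and $\rho_{2^{i-1}}(\mu)\leq\sqrt2\,\rho_{2^i}(\mu)$ because $d\geq2$. By induction $e_i\leq8C_0\rho_{2^i}(\mu)$. The last index satisfies $2^i\geq n/4$, so that $\rho_{2^i}(\mu)\leq2\rho_n(\mu)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{oracle}}

Fix $k$, and write $r=r(k)$ and $\tau=q_k(\mu)+(k^2/n)^{1/r}$. We may assume $n\geq\max(d,k^2)$, since otherwise the bound follows from $W\leq1$. We first construct variables $\varepsilon_p\geq0$, depending only on part $p$ of the sample, such that
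\begin{equation}\label{cand}
W(\nu_p,\mu)\leq C(\Phi_p+\varepsilon_p)\qquad\mbox{and}\qquad\ex\varepsilon_p\leq C\{q_k(\mu)+(k^2/n)^{1/p}\}.
\end{equation}
For $p=d$ take $\varepsilon_d=W(\nu_d,\mu)$ and use Lemma \ref{iterate}. For $1<p<d$ take $\varepsilon_p=\max_{\#J=p}W(\tilde\mu^J,\mu_J)$. The first inequality then follows from Lemma \ref{marginal} below, because $\nu_p$ has fewer than $2^p$ atoms. The second follows from Lemma \ref{iterate} and $q_k(\mu_J)\leq q_k(\mu)$.

For $p=1$, note that for $a\in Q$ we have $\Pr(X_{1j}<a_j)=\ex(a_j-Y_{1j})^+$ and $\Pr(X_{1j}>a_j+1)=\ex(Y_{1j}-a_j)^+$. Hence
\begin{equation}\label{one}
W(\delta_a,\mu)\leq\ex N(a)\leq d\,W(\delta_a,\mu).
\end{equation}
So the first inequality in (\ref{cand}) holds with $\varepsilon_1=\sup_a(\ex N(a)-2N(a))^+$. By the probability integral transform, $\varepsilon_1$ is bounded by a sum of $2d$ variables distributed as $\sup_{0\leq u\leq1}(u-2G_m(u))$, where $G_m$ is a uniform empirical distribution function. Put $u_i=(3/2)^i/m$. For $u_i\leq u\leq u_{i+1}$ the difference $u-2G_m(u)$ can only be positive if $G_m(u_i)<3u_i/4$. By Chernoff's bound this has probability at most $e^{-mu_i/32}$. Therefore
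$$
\ex\varepsilon_1\leq2d\Big(\frac1m+\sum_{i\geq0}u_{i+1}e^{-mu_i/32}\Big)\leq\frac Cn,
$$
which completes the proof of (\ref{cand}).

Write $H_p=\Phi_p+n^{-1/p}$. We have $\ex H_r\leq C\tau$. For $r=d$ this is clear. For $r=1$ we have $k=1$, and (\ref{one}) gives $\ex\Phi_1\leq dq_1(\mu)$. For $1<r<d$ we have $k\leq2^r-1$, so that $\Phi_r\leq q_k(\mu)+\varepsilon_r$.

Since $H_{\hat p}\leq H_r$, it follows from (\ref{cand}) that
$$
W(\hat\mu_n,\mu)\leq C\Big(H_r+\sum_{p\leq r}\varepsilon_p+\sum_{p>r}\varepsilon_p1\{H_r\geq n^{-1/p}\}\Big).
$$
For $p\leq r$ we have $\ex\varepsilon_p\leq C\tau$. Terms with $p>r$ occur only if $k<2^d$. By the independence of $\varepsilon_p$ and $H_r$, and by Markov's inequality, such a term has expectation at most
$$
C\{q_k(\mu)+n^{-1/p}\}\Pr(H_r\geq n^{-1/p})\leq C\{q_k(\mu)+\ex H_r\}\leq C\tau.
$$
This proves the theorem.\hfill$\Box$

\subsection{Proof of Theorem \ref{minimax}}\label{lower}

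For $\mu\in\cP_k$ we have $q_k(\mu)=0$. For any $\mu\in\cP$ and $l=\lfloor n^{1/(3d)}\rfloor$ we have $q_{l^d}(\mu)\leq1/l$ and $l^{2d}/n\leq n^{-1/3}$. So the upper bound follows from Theorem \ref{oracle}.

For the lower bound, first take the checkerboards of order $r=r(k)$ and side $h=(2n)^{-1/r}$. They belong to $\cP_k$. By (\ref{checker}), the total variation distance between the two laws of the sample is at most $nh^r=1/2$. The two risks of any estimator thus add up to at least $h/2$. Hence
\begin{equation}\label{twopoint}
R_n(k,d)\geq\tfrac18n^{-1/r(k)}\qquad\mbox{for all }n,k,d.
\end{equation}
This proves the lower bound for $k<2^{d+1}$.

For larger $k$ we use many checkerboards. Let $m\leq n^{1/3}$ be the $d$th power of a positive integer, and put $h=\frac14(m^2/n)^{1/d}$. The cube $[0,4hm^{1/d}]^d$ lies in $Q$. Divide it into $m$ cubes of side $4h$. Let $\kappa_i^\pm$ be the checkerboards of order $d$ and side $h$, translated to the middle of cube $i$. With $\mu_0$ uniform on $\{0,1\}^d$, define
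$$
\mu_\omega=\frac12\mu_0+\frac1{2m}\sum_{i=1}^m\kappa_i^{\omega_i},\qquad\omega\in\{-,+\}^m.
$$
Because of the first term, the density of the observations is at least $2^{-d-1}$ on $[0,2)^d$. If $\omega$ and $\omega'$ differ in one place, then by (\ref{checker}) the $\chi^2$ divergence for one observation is at most
$$
2^{d+1}(2^{-d}/m)^2(2h)^d=2h^d/m^2\leq1/(8n).
$$
The Kullback--Leibler divergence for the sample is thus at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$.

Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that if neighbouring laws are within total variation distance $\alpha$, then every estimator of $\omega$ has maximal expected Hamming error at least $m(1-\alpha)/2$. Here this equals $3m/8$. If $\omega_i\neq\omega_i'$, then all atoms of $\kappa_i^{\omega_i}$ are at distance at least $h$ from the support of $\mu_{\omega'}$. So $W(\mu_\omega,\mu_{\omega'})$ is at least $h/(2m)$ times the Hamming distance. Replacing an estimator by the nearest $\mu_\omega$ at most doubles its loss. Therefore
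\begin{equation}\label{assouad}
\inf_{\hat\mu}\max_\omega\ex W(\hat\mu,\mu_\omega)\geq\frac{3h}{32}=\frac3{128}\Big(\frac{m^2}{n}\Big)^{1/d}.
\end{equation}
For $k\geq2^{d+1}$, let $m$ be the largest $d$th power not exceeding $\min(2^{-d}k,n^{1/3})$. It is at least $2^{-d}$ times this minimum. Each $\mu_\omega$ has $2^d+2^{d-1}m\leq k$ atoms and $r(k)=d$, so (\ref{assouad}) gives the lower bound.\hfill$\Box$

\medskip

For Example \ref{curve}, let $m$ be the largest $d$th power not exceeding $n^{t/(d+2t)}$. Then $h\asymp n^{-1/(d+2t)}$ and $m\leq h^{-t}$. The support of $\mu_\omega$ is covered by $C\min\{m,1+m(h/u)^d\}\leq Cu^{-t}$ balls of radius $u\leq1$. So (\ref{assouad}) also gives the lower bound claimed there.

\subsection{Proof of Theorem \ref{high}}

In this proof $C$ depends only on $k$.

\medskip

\noindent{\em The lower bound.}
In view of (\ref{twopoint}), it suffices to show $R_n(k,d)\geq h/4$ for $h=\frac12\min\{1,(\log d)/n\}$. Take $\mu=\delta_a$, with $a$ drawn uniformly from $\{0,h\}^d$. Independently for each $j$, all of $X_{1j},\ldots,X_{nj}$ fall in $[h,1)$ with probability $(1-h)^n\geq e^{-2nh}\geq1/d$. With probability at least $1/2$ this happens for some $j$. In that case $a_j$ is uniform on $\{0,h\}$ given the data. Since $W(\nu,\delta_a)\geq\int|y_j-a_j|\,d\nu(y)$, the posterior risk is then at least $h/2$.

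\medskip

For $d\leq2^k$ the upper bound follows from Theorem \ref{minimax}. For larger $d$ we have $r(k)=r$, where $r=1+\lfloor\log_2k\rfloor\geq3$. We may also assume $n\geq2$. Let $\mu\in\cP_k$.

\medskip

\noindent{\em Step 1. For every $d\geq2$ there is an estimator with risk at most $C(n^{-1/r}+\sqrt{(\log d)/n})$.}

We first estimate all bivariate marginals simultaneously, by the median device of Nemirovski and Yudin (1983). Split half of the sample into $l$ equal blocks, where $l$ is the smallest odd integer with $l\geq\max(5,2\log_2d)$. If $n<4l$ the claim is trivial. For each pair $J$, Lemma \ref{iterate} gives $l$ independent estimates of $\mu_J$, each with risk at most $\epsilon=C\sqrt{(\log d)/n}$. Keep the one whose median distance to the $l$ estimates is smallest.

If a majority of the estimates is within $t\epsilon$ of $\mu_J$, then the one we keep is within $3t\epsilon$. By Markov's inequality, such a majority fails to exist for some $J$ with probability at most $d^22^lt^{-l/2}\leq(16/t)^2$, for $t\geq16$. So the largest error over all pairs has expectation at most $C\epsilon$. Let $\nu\in\cP_k$ minimize the largest distance between its bivariate marginals and the estimates we kept. Then
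$$
e=\max_{\#J=2}W(\nu_J,\mu_J)\qquad\mbox{satisfies}\qquad\ex e\leq C\sqrt{(\log d)/n}.
$$

Next we use $\nu$ to express all coordinates in terms of a few. Let $S$ be its support and put $c_j=\min_{y\in S}y_j$. Each gap $(\alpha,\alpha')$ between consecutive $j$th coordinates of points of $S$ defines a set $U=\{y\in S:y_j\geq\alpha'\}$, a length $h_{jU}=\alpha'-\alpha$ and a function $\chi_{jU}(z)=\min\{(z-\alpha)^+,h_{jU}\}$. For each set $U$ that occurs, let $i(U)$ be a coordinate in which its gap is longest. Let $I$ consist of $1$, $2$ and all $i(U)$, so that $\#I\leq2^k$. Define $\Psi:[0,1]^I\to Q$ by
$$
\Psi_j(y_I)=c_j+\sum_U\frac{h_{jU}}{h_{i(U)U}}\,\chi_{i(U)U}(y_{i(U)}),
$$
where the sum is over the at most $k-1$ gaps of coordinate $j$. This map is $k$-Lipschitz. We have
$$
y_j-\Psi_j(y_I)=\Big[y_j-c_j-\sum_U\chi_{jU}(y_j)\Big]+\sum_U\Big[\chi_{jU}(y_j)-\frac{h_{jU}}{h_{i(U)U}}\,\chi_{i(U)U}(y_{i(U)})\Big].
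$$
Each bracket vanishes on $S$, is 2-Lipschitz and depends on at most two coordinates. Hence $\int|y_j-\Psi_j(y_I)|\,d\mu\leq2ke$ for every $j$. As $\mu$ has at most $k$ atoms, it follows that $\int|y-\Psi(y_I)|\,d\mu\leq2k^2e$.

Finally, estimate $\mu_I$ from the other half of the sample by Theorem \ref{oracle}, and take the image of this estimate under $\Psi$. The risk is at most $2k^2\ex e+Cn^{-1/r}$.

\medskip

\noindent{\em Step 2. Distributions with connected support.}

Call two points {\em linked} if they differ by more than $1/n$ in at most $n^4$ coordinates. Call a finite set {\em connected} if its links form a connected graph. We claim that if $\mu$ has connected support, then $m\leq n$ observations suffice for a risk of at most
$$
\zeta(m)=C\Big(m^{-1/r}+\sqrt{\frac{\log n}{m}}+\frac{\log d}{m}\Big).
$$
We may assume $m\geq2$. A spanning tree of the links gives a set $I^*$ of at most $kn^4$ coordinates, outside which any two atoms differ by at most $k/n$. Let $\hat I$ consist of $1$, $2$ and the coordinates in which the range of the first $m'=\lceil m/2\rceil$ observations exceeds $1+k/n$. Then $\hat I\subset I^*\cup\{1,2\}$. By Step 1, the remaining observations estimate $\mu_{\hat I}$ with risk at most $C(m^{-1/r}+\sqrt{(\log n)/m})$.

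Each coordinate $j\notin\hat I$ is estimated by the constant $\min(\hat c_j,1)$, where $\hat c_j=\min_{i\leq m'}X_{ij}$. If $a$ is an atom and $Y_i=a$ with $i\leq m'$, then $\hat c_j\leq a_j+Z_{ij}\leq\hat c_j+1+k/n$. So for $0<u<1$ we have $|a_j-\hat c_j|\leq k/n+u$ as soon as these $Z_{ij}$ include a value below $u$ and a value above $1-u$. It follows that
$$
\Pr\Big(\max_{j\notin\hat I}|a_j-\min(\hat c_j,1)|>\frac kn+u\Big)\leq2d\,e^{-m'\mu(\{a\})u}.
$$
Integrate the minimum of this bound and one over $u$, multiply by $\mu(\{a\})$ and sum over the atoms. The coordinates outside $\hat I$ are seen to add at most $k/n+k(1+\log(2d))/m'$ to the risk. This proves the claim.

\medskip

\noindent{\em Step 3. The general case.}

Join two observations if their distance is at most one. Apply the estimator of Step 2 to each component of the resulting graph, and mix the estimates with weights proportional to the sizes of the components.

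Observations from the same atom are always joined. For $|u|\leq1$ we have $\Pr(|u+Z_{1j}-Z_{2j}|>1)=u^2/2$. So two observations from atoms that are not linked are joined with probability at most $(1-1/(2n^2))^{n^4}\leq e^{-n^2/2}$. Outside an event of probability $n^2e^{-n^2/2}$, the components are therefore the sets $G_U=\{i:Y_i\in U\}$, for certain disjoint connected sets $U$ of atoms.

Write $n_U=\#G_U$, and let $\hat\mu^U$ be the estimator of Step 2 applied to $G_U$. Outside the exceptional event, the loss is at most
$$
\sum_U\frac{n_U}{n}W\big(\hat\mu^U,\mu(\cdot\mid U)\big)+\sum_U\Big|\frac{n_U}{n}-\mu(U)\Big|.
$$
Here we used that $W$ is convex and bounded by the total variation distance. We enlarge both sums to all connected sets of atoms, of which there are at most $2^k$. For a fixed $U$, given $G_U$, the observations in $G_U$ are a sample from model (\ref{model}) with distribution $\mu(\cdot\mid U)$. Since $(m/n)\zeta(m)\leq\zeta(n)$ for $m\leq n$, the risk is at most
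$$
2^k\zeta(n)+2^kn^{-1/2}+n^2e^{-n^2/2}.
$$
Because $r\geq3$, this is bounded by $C(n^{-1/r}+(\log d)/n)$.\hfill$\Box$

\subsection{An inequality}

The following lemma was used in the proof of Theorem \ref{oracle}. It is a Wasserstein version of Theorem 5 in Kahle (2010).

\begin{lem}\label{marginal}
Let $1\leq p\leq d$ and $k<2^p$. For all $\mu\in\cP_k$ and $\nu\in\cP$,
$$
W(\mu,\nu)\leq C\max_{\#J=p}W(\mu_J,\nu_J).
$$
\end{lem}

\noindent{\bf Proof}

We start with Kahle's bound and include a short proof. Let $\sigma\neq0$ be a signed measure on a finite product set, whose marginals on at most $p$ coordinates all vanish, the total mass included. Then $\sigma$ is negative at $2^p$ points or more. For $p=0$ this is clear. For $p\geq1$ the support contains two points, which differ in some coordinate $j$. The restrictions of $\sigma$ to the two corresponding values of $y_j$ are nonzero and satisfy the assumption with $p-1$. So the bound follows by induction.

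Write $\|\cdot\|$ for the $\ell_1$ norm. The signed measures on $\{1,\ldots,k\}^d$ of norm one with at most $k$ negative entries form a compact set. On this set $\sum_{\#J=p}\|\sigma_J\|$ has no zero. Hence
\begin{equation}\label{tv}
\|\sigma\|\leq C\sum_{\#J=p}\|\sigma_J\|
\end{equation}
for every $\sigma$ on $\{1,\ldots,k\}^d$ with at most $k$ negative entries. Since $k<2^d$, the constant depends only on $d$.

Now let $e=\max_{\#J=p}W(\mu_J,\nu_J)$, and let $S_j$ be the set of $j$th coordinates of the atoms of $\mu$. Then $\int\dist(y_j,S_j)\,d\nu\leq e$. Rounding each coordinate thus gives a distribution $\nu'$ on $S_1\times\cdots\times S_d$ with $W(\nu,\nu')\leq de$.

For $s>0$, let $\pi_s$ be the map that identifies, in each $S_j$, consecutive values at distance at most $s$. For points $y,y'$ of the grid, $\int_0^11\{\pi_sy\neq\pi_sy'\}ds$ is the longest gap that separates them in any coordinate. So it lies between $|y-y'|/k$ and $|y-y'|$.

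Put $\sigma^s=\pi_s\mu-\pi_s\nu'$. Every coupling $(Y,Y')$ of $\mu$ and $\nu'$ has $\Pr(\pi_sY\neq\pi_sY')\geq\|\sigma^s\|/2$. The maps $\pi_s$ define finitely many nested partitions. Match as much mass as possible within the cells of the finest one, then within the cells of the next one, and so on. This coupling gives equality for all $s$ at once. Hence
$$
\frac12\int_0^1\|\sigma^s\|\,ds\leq W(\mu,\nu')\leq\frac k2\int_0^1\|\sigma^s\|\,ds.
$$
The same holds for every marginal, since $\pi_s$ acts coordinatewise. Each $\sigma^s$ has at most $k$ negative entries, so (\ref{tv}) gives
$$
W(\mu,\nu')\leq C\sum_{\#J=p}W(\mu_J,\nu'_J)\leq Ce.
$$
Together with $W(\nu,\nu')\leq de$ this proves the lemma.\hfill$\Box$

\section*{References}

{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. {\em Ann. Statist.} 49.

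Bene\v{s}ov\'a, M., van Es, B. and Tegelaar, P. (2011). Bivariate uniform deconvolution. arXiv:1101.0935.

Dedecker, J., Fischer, A. and Michel, B. (2015). Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. {\em Electron. J. Stat.} 9.

Doss, N., Wu, Y., Yang, P. and Zhou, H.H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. {\em Ann. Statist.} 51.

van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. {\em Statist. Neerlandica} 65.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. {\em Ann. Statist.} 48.

Gonzalez, T.F. (1985). Clustering to minimize the maximum intercluster distance. {\em Theoret. Comput. Sci.} 38.

Groeneboom, P. and Jongbloed, G. (2003). Density estimation in the uniform deconvolution model. {\em Statist. Neerlandica} 57.

Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

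Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. {\em Ann. Statist.} 35.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. {\em Ann. Statist.} 46.

Kahle, T. (2010). Neighborliness of marginal polytopes. {\em Beitr\"age Algebra Geom.} 51. arXiv:0809.0786.

Nemirovski, A.S. and Yudin, D.B. (1983). {\em Problem Complexity and Method Efficiency in Optimization.} Wiley.

Rousseau, J. and Scricciolo, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. {\em Ann. Statist.} 52.

Tsybakov, A.B. (2009). {\em Introduction to Nonparametric Estimation.} Springer.
\par}

\end{document}
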